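# Lennard-Jones Energy Minimization around a Fixed Template Is NP-Hard, Even to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molecular models are often built by fixing some atoms and placing the others so as to minimize the Lennard-Jones (LJ) energy. LJ minimization is widely called NP-hard, but the known proofs confine the atoms to a prescribed list of sites and use other interactions. This paper proves hardness for the 12-6 potential itself, with identical atoms, no cutoff, and $N$ atoms free to move anywhere in $\mathbb R^3$ around a template of $O(N)$ fixed, non-overlapping atoms. For every $\eta>0$, it is NP-hard to approximate the minimum energy within $N^{1-\eta}$. Under the Exponential Time Hypothesis, inverse polynomial accuracy requires time $\exp(N^{2/3}/\operatorname{polylog}N)$. The NP-hardness result is sharp in two respects. An error $\delta N$ can be reached in polynomial time for each fixed $\delta>0$, and without a template the problem is not NP-hard unless P = NP.

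**Highlights:** ▶ NP-hardness for the unmodified LJ potential in continuous space. ▶ An icosahedral cage whose optimal fillings must break its symmetry. ▶ A two-state switch made of identical LJ atoms. ▶ Wires of switches whose long-range interactions cancel.

## 1 Introduction

The sheets of an amyloid fibril are held together by van der Waals (vdW) contacts. When no experimental structure is available, a model can be built from a related one by keeping some atoms in place and moving the others to restore these contacts. Zhang, Hou, Wang, Wang and Zhang [1] model the prion AGAAAAGA fibril in this way. They regard direct LJ minimization as very difficult, replace it by a distance geometry problem, and apply an LBFGS method combined with simulated annealing. We ask whether the difficulty is inherent, or whether a better optimizer could remove it.

Take the sum of two vdW radii as the unit of length and the well depth as the unit of energy. The LJ potential is then
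$$V(r)=r^{-12}-2r^{-6}, \tag{1.1}$$
with minimum $V(1)=-1$. A *template* is a finite set $T\subset\mathbb R^3$ whose mutual distances exceed 1, so that no two fixed atoms overlap. A finite set $X$ of mobile atoms has energy
$$f_T(X)=\sum_{\{x,x'\}\subset X}V(|x-x'|)+\sum_{x\in X}U_T(x),\qquad U_T(x)=\sum_{y\in T}V(|x-y|), \tag{1.2}$$
and the problem is to find
$$E(T,N)=\min_{X\subset\mathbb R^3,\ |X|=N}f_T(X). \tag{1.3}$$
This is Eq. 1.3 of [1] with some atoms held fixed, as they are in Eqs. 3.4 and 3.6 there. The input coordinates are rational. The number $N$ is given in unary, since a solution has $3N$ coordinates.

We show that Eq. 1.3 is NP-hard even when an error $N^{1-\eta}$ is allowed, although the whole energy is only of order $N$. Section 2 reviews earlier work and presents the reduction. Section 3 describes its building block and states the theorems, and Section 4 concludes. The proofs are in the Supplementary Materials.

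## 2 Methods

LJ cluster minimization is commonly described as NP-hard (see, for example, [3]), a claim that goes back to Wille and Vennik [2]. Adib [4] observed that their proof needs arbitrary pair weights, which are not functions of distance. He proved hardness for a step potential on a given finite set of sites, and pointed out that this does not settle the problem in the continuum.

Later results also choose among given sites. Adamson et al. [5] treat the removal of ions under Buckingham-Coulomb energies, Emmerich [6] treats Riesz energies, and Navarro and Emmerich [7] treat pinned Coulomb crystals. Distance geometry is NP-hard [8], but there each specified pair of atoms has its own target distance. We know of no earlier hardness result for identical LJ atoms in continuous space.

There are three obstacles. The mobile atoms may ignore the intended sites and form a droplet. They attract one another at every distance above 1, so there is no evident way to express conflicting constraints. Finally, the infinite range of $V$ couples all parts of any construction.

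We handle the first obstacle by charging a price $\lambda\in(10.7,10.8)$ per atom. A *filling* of $T$ is a finite set, of any size, that minimizes
$$F_T(X)=f_T(X)+\lambda|X|. \tag{2.1}$$
A filling with $N$ atoms clearly solves Eq. 1.3. At this price droplets do not form.

For the second obstacle we use a *switch*, which is a template $C$ with the following properties.

- **(S1)** It has exactly two fillings, $X^+$ and $X^-$. They have the same size $k$, and the Hessian of $f_C$ is positive definite at both.
- **(S2)** $\sum_{x\in X^+}x-\sum_{x\in X^-}x=2c\,(1,1,1)$ with $c>0$.
- **(S3)** Let $C^\theta$ be $C$ with $\theta$ added to one distinguished coordinate of one atom. Then $g(\theta)=\frac12[f_{C^\theta}(X^+)-f_{C^\theta}(X^-)]$ has $g'(0)\ne0$.

Distant switches interact as spins $s_p=\pm1$. For a finite $S\subset\mathbb Z^3$ the relevant spin energy is
$$H_S(s)=\sum_{\{p,q\}\subset S}J(p-q)s_ps_q,\qquad J(z)=\frac{8(z_1+z_2+z_3)^2-3|z|^2}{5|z|^{10}}. \tag{2.2}$$
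On the coordinate axes $J(z)=|z|^{-8}$, so the spins on an axis-parallel wire prefer to alternate. The field of an alternating wire almost cancels, which removes the third obstacle.

**Algorithm 1. A template that encodes a graph.**

*Step 0:* Fix a switch $C$. The input is an integer $Q\ge1$ and a graph $G$ with $n$ vertices, all of degree 1, 2 or 3. Put $R=n$ and $D=D_0\lceil\log_2n\rceil$, where $D_0$ is a large constant integer.

*Step 1:* Draw $G$ on the grid $\mathbb Z^3$ as in (A2) of the Supplementary Materials, and magnify the drawing by $4D$.

*Step 2:* On each edge, delete the midpoint of one magnified unit step. Let $S_1$ be the set of remaining integer points of the drawing.

*Step 3:* Let $S$ be the union of the translates $S_1+(2nj,0,0)$ for $0\le j<Q$.

*Step 4:* Put $X(s)=\bigcup_{p\in S}(Rp+X^{s_p})$ and $T_0=\bigcup_{p\in S}(Rp+C)$. Let $h_p$ be the coefficient of $s_p$ in the multilinear polynomial $f_{T_0}(X(s))$, and put $\theta_p=-h_p/g'(0)$.

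*Step 5:* Output $N=k|S|$ and $T=\bigcup_{p\in S}(Rp+C^{\theta_p})$, with each coordinate replaced by a multiple of $R^{-9}$ within $R^{-9}$ of it.

Encoding cuts by spins goes back to Barahona [9]. Two-position gadgets with angle-dependent couplings appear, on prescribed sites, in [6]. Wiring a graph into a cube to obtain the exponent $2/3$ follows [10].

## 3 Results and Discussion

### 3.1 Material for the Model

Let $\Gamma$ be the full icosahedral group, of order 120. The cage $C_0$ consists of the 12 vertices of an icosahedron of circumradius 1.13 and the 20 vertices of the dual dodecahedron of circumradius 1.63, both centred at the origin. Their edges are longer than 1.16. The smallest angle between vertices of the two solids has cosine $\sqrt{(5+2\sqrt5)/15}<0.7947$, so the squared distances between them exceed 1.006. Thus $C_0$ is a template.

The Laplacian of $V(|x|)$ is $12r^{-8}(11r^{-6}-5)$, which is negative for $r\ge1.141$. Direct evaluation gives
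$$U_{C_0}(0)\approx-8.759-2.076<-10.83,\qquad \Delta U_{C_0}(0)\approx15.36-21.26<0. \tag{3.1}$$
So the cavity is deep enough to be worth filling, but its centre is unstable, as in Earnshaw's theorem.

**Proposition 1.** *Let $T\supset C_0$ be a $\Gamma$-invariant template whose other atoms have norm greater than 2. Then no filling of $T$ is $\Gamma$-invariant. In particular, $T$ has at least two fillings.*

We never determine these fillings. A perturbation argument turns their non-uniqueness into a switch.

**Proposition 2.** *For some rational $\lambda\in(10.7,10.8)$ there is a switch such that $C$, $X^+$ and $X^-$ have algebraic coordinates.*

### 3.2 The New Model and Its Complexity

Write $\operatorname{mc}(G)$ for the size of a maximum cut of $G$, and $e(G)$ for its number of edges. The next two statements concern Algorithm 1 for large $n$, and their error terms are uniform in $G$ and $Q$.

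**Proposition 3.** *There is a number $e_0$, computable to inverse polynomial accuracy in time polynomial in $n$ and $Q$, such that*
$$E(T,N)=e_0+60c^2R^{-8}\min_sH_S(s)+O(|S|R^{-9}). \tag{3.2}$$

**Proposition 4.** *We have $|S_1|=O(n^{3/2}\log n)$. There are an absolute constant $\gamma>0$ and a number $e_1$, computable in polynomial time, such that*
$$\min_sH_{S_1}(s)=e_1+\gamma\,\big(e(G)-2\operatorname{mc}(G)\big)+o(n). \tag{3.3}$$

These give the main result. Recall that the Exponential Time Hypothesis (ETH) implies that 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [18].

**Theorem 1.**

*(a) For every fixed $\eta>0$ it is NP-hard, given $T$, $N$ and a rational $q$, to distinguish $E(T,N)\le q$ from $E(T,N)\ge q+N^{1-\eta}$.*

*(b) There is a constant $\beta$ such that, under ETH, no algorithm computes $E(T,N)$ within $N^{-8}$ in time $\exp(O(N^{2/3}/\log^\beta N))$.*

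*Both statements hold for templates with $O(N)$ atoms whose coordinates are ratios of integers of magnitude $N^{O(1)}$.*

In part (a), the error cannot be raised to a constant times $N$, and the template cannot be omitted.

**Theorem 2.**

*(a) For every fixed $\delta>0$, a configuration of $N$ atoms with energy at most $E(T,N)+\delta N$ can be found in polynomial time.*

*(b) If deciding $E(\emptyset,N)\le q$, with $N$ in unary, is NP-hard under many-one reductions, then P = NP.*

## 4 Conclusion

The difficulty of LJ minimization around a template is a property of the problem. Unless NP ⊆ BPP, no randomized polynomial-time method, including any hybrid of LBFGS and simulated annealing, comes within $N^{1-\eta}$ of the minimum on all templates. This requires no charges, covalent bonds or second atomic species. By contrast, the familiar claim that the free LJ cluster problem is NP-hard is false in the sense of Theorem 2(b), unless P = NP.

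These are worst-case asymptotic statements. The switch is a fixed but large finite object, obtained by an existence proof. We do not decide whether free clusters can be optimized in polynomial time.

## Supplementary Materials

### Published Results (A1)-(A3)

**(A1)** (Yuhjtman [11, Proposition 3.1].) If a finite set $Y\subset\mathbb R^3\setminus\{0\}$ has mutual distances at least $a$, where $0<a\le0.7$, then $\sum_{y\in Y}V(|y|)\ge-26.95a^{-3}$. For $0.6\le a\le0.7$ the constant can be replaced by 24.05.

**(A2)** (Eades, Symvonis and Whitesides [14].) A graph with $n$ vertices and maximum degree at most 6 can be drawn, in polynomial time, in a cube of side $O(\sqrt n)$. Its vertices are points of $\mathbb Z^3$, and its edges are grid paths with at most seven bends that meet only at common end vertices.

**(A3)** There are $\varepsilon_0>0$ and a polynomial-time map from 3SAT formulas with $m$ clauses to pairs $(G,K)$ with the following properties. The graph $G$ has $n\le m(\log m)^{O(1)}$ vertices, of degrees 1, 2 or 3. Satisfiable formulas give $\operatorname{mc}(G)\ge K$, and unsatisfiable ones give $\operatorname{mc}(G)\le K-\varepsilon_0n$. This is Dinur's quasi-linear PCP theorem [15] followed by the linear-size gap-preserving reductions of [16, 17].

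### Mathematical Proofs: Bounds on Fillings

The stability bound 14.316 of [11] is too weak for a cavity of depth 10.83. We improve it with a positive definite minorant, as in Fisher and Ruelle [12], using a polynomial times a Gaussian, as in Cohn and Elkies [13].

**Lemma 1.** *Every finite set $X$ has $f_\emptyset(X)\ge-10.21|X|$.*

*Proof.* Put $\sigma=70^{1/3}$, $t=\sigma|x|^2$, $P(t)=(135+16t+10t^2-4t^3)/216$, and
$$\phi(x)=70P(t)e^{-t}-\int_0^\sigma\alpha^2e^{-\alpha|x|^2}\,d\alpha .$$

We first show $\hat\phi\ge0$. With $w=|\xi|^2/(4\sigma)$, the Fourier transform of a Gaussian and the substitution $\alpha=\sigma/(1+y)$ give
$$\hat\phi(\xi)=70\Big(\frac\pi\sigma\Big)^{3/2}e^{-w}\left[\frac{4w^3-32w^2+39w+144}{216}-\int_0^\infty\frac{e^{-wy}\,dy}{(1+y)^{5/2}}\right].$$
Since $e^{-wy}\le(1+y)^{-w}$, the integral is at most $1/(w+3/2)$. The bracket is therefore at least
$$\frac{w(2w-9)^2(w+5/2)}{216(w+3/2)}\ge0 .$$

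Next we show $\phi(x)\le V(|x|)$. Because $2|x|^{-6}=\int_0^\infty\alpha^2e^{-\alpha|x|^2}d\alpha$, this is equivalent to
$$2t^3+2t^4+t^5+t^6P(t)\le70e^t .$$
For $t\le1$ the left side is below 6. For $t\ge1$ we use $70e^t\ge70(e/4)^4t^4>14.9\,t^4$. It then suffices to show
$$2/t+2+\psi(t)\le14.9,\qquad\text{where }\psi(t)=t+t^2P(t).$$

On $[1,3]$ the function $\psi$ increases to $\psi(3)=9.875$, so the left side is at most 13.875. On $[3,\infty)$ it is concave, since $216\psi''=270+96t+120t^2-80t^3<0$. As $\psi(3.8)<11.87$ and $-0.2<\psi'(3.8)<0$, we get $\psi<12.03$ there, and the left side is below 14.7.

Positive definiteness now gives
$$f_\emptyset(X)\ge\frac12\sum_{x,x'\in X}\phi(x-x')-\frac{\phi(0)}2|X|\ge-\frac{245}{24}|X|.\qquad\blacksquare$$

We repeatedly use a packing estimate. In a set with mutual distances at least 0.6, the absolute interactions of one atom with all atoms at distance at least $r$ from it sum to $O(r^{-3})$.

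**Lemma 2.** *Let $T$ be a template and $\lambda\in(10.7,10.8)$.*

*(i) The minimum in Eq. 1.3 is attained. Fillings exist and have at most $21|T|$ atoms.*

*(ii) If $X$ is a filling or solves Eq. 1.3, all distances in $X\cup T$ exceed 0.68.*

*(iii) Every atom of a filling lies within an absolute constant distance $\rho$ of $T$.*

*(iv) Suppose $T$ consists of pieces $T_p$ of diameter at most $d$, at mutual distances at least $L\ge4\rho+2$. Let $X_p$ be the part of a filling within distance $\rho$ of $T_p$. Then $F_{T_p}(X_p)\le\min F_{T_p}+O_d(L^{-3})$.*

*(v) If $|T|=1$, then $F_T(X)\ge0.003|X|$ for all $X$.*

*Proof.* (i) Suppose an empty slab of width greater than 1, orthogonal to a coordinate axis, has only mobile atoms on one side. Sliding these atoms inward until the width is 1 does not raise the energy. So for fixed $N$ we may restrict to a bounded region, after a translation if $T=\emptyset$. Lower semicontinuity gives a minimizer.

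The internal energy of $T$ is nonpositive, so Lemma 1 applied to $X\cup T$ gives $F_T(X)\ge0.49|X|-10.21|T|$. Since $F_T(\emptyset)=0$, the claims on fillings follow.

(ii) We argue as in [11]. If the least distance is $a\le0.68$, a closest pair contains a mobile atom. By (A1), its total interaction is at least $a^{-12}(1-2a^6-Ma^9)$, where $M=26.95$ for $a\le0.6$ and $M=24.05$ otherwise. This is positive. Deleting the atom, or moving it far away, contradicts optimality.

(iii) Let $x\in X$ have distance greater than $r$ from $T$, and let $m(r)$ count the atoms of $X$ in the closed ball $B(x,r)$. Deleting these atoms cannot lower $F_T$. By Lemma 1 and the packing estimate, for $1\le\ell\le r$,
$$0\ge0.49\,m(r)-A\big(m(r)-m(r-\ell)\big)-A\ell^{-3}m(r),$$
with an absolute constant $A\ge1$. Fix $\ell$ with $A\ell^{-3}\le0.09$. Then $m(r-\ell)\le(1-0.4/A)\,m(r)$. Since $m(0)=1$, the count grows exponentially in $r$. By (ii) it is $O(r^3)$, so $r$ is bounded.

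(iv) Replace $X_p$ by a filling of $T_p$. Both sets have $O_d(1)$ atoms, and both have interaction $O_d(L^{-3})$ with the other pieces and their mobile atoms. The replacement cannot lower $F_T$.

(v) Let $j=|X|$. For $j\le20$ we have $f_T(X)\ge-\binom{j+1}2\ge-10.5j$. For $j\ge21$, Lemma 1 gives $f_T(X)\ge-10.21(j+1)\ge-10.697j$. ∎

By (ii) and (iii), the fillings of all templates near a given template lie in one compact set of configurations, on which the energy is continuous. Hence they are close to fillings of the given template. The same holds for configurations in this set that nearly minimize $F$.

### Mathematical Proofs: The Switch

**Proof of Proposition 1.** Suppose a filling $X$ is invariant. We claim that no $x\in X$ has $0<|x|<1.141$.

Choose a chamber of the reflection group $\Gamma$ that contains $x$. Its edges are spanned by vertices $v_5,v_3,v_2$ of the icosahedron, dodecahedron and icosidodecahedron of edge length 1. These vectors have positive inner products, and their lengths exceed $0.951$, $1.401$ and $1.618$ respectively.

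Write $x=a_5v_5+a_3v_3+a_2v_2$ with $a_j\ge0$. Each $v_j$ has distance $1/2$ from the opposite wall, so $a_j$ is the distance from $x$ to its mirror image in that wall. By Lemma 2(ii), each $a_j$ is zero or exceeds 0.68. There are four cases.

- If at least two coefficients are nonzero, then $|x|^2>0.68^2(0.951^2+1.401^2)>1.141^2$.
- If $x=a_5v_5$, then $0.646<|x|<1.141$. So $x$ is within 0.49 of an icosahedron atom of $C_0$.
- If $x=a_3v_3$, then $0.952<|x|<1.141$. So $x$ is within 0.678 of a dodecahedron atom.
- If $x=a_2v_2$, then $1.1<|x|<1.141$. The cosine of the angle between $v_2$ and $v_5$ exceeds 0.85, so $x$ is within 0.63 of an icosahedron atom.

The first case contradicts $|x|<1.141$ and the others contradict Lemma 2(ii). This proves the claim.

Thus every atom outside $C_0\cup\{0\}$ contributes a negative potential and a negative Laplacian at the origin. If $0\notin X$, then by Eq. 3.1 adding an atom there lowers $F_T$. If $0\in X$, the energy of that atom has negative Laplacian as a function of its position, so it is not at a minimum. Both are impossible. ∎

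**Proof of Proposition 2.** By Lemma 2(i), fillings of $C_0$ of different sizes can tie for only finitely many $\lambda$. Fix a rational $\lambda$ for which they all have one size $k$. Let $B$ be the closed ball of radius $\rho+2$ about the origin.

*Step 1: distant control atoms.* Fix $m>3120k$. For $y=(y_1,\dots,y_m)$ put
$$C(y)=C_0\cup\Gamma y_1\cup\dots\cup\Gamma y_m .$$
Let $y$ range over a small open set $\Omega\subset\mathbb R^{3m}$ on which the $120m$ new atoms are very far from each other and from $C_0$. By Lemma 2(iv) and (v), every filling of $C(y)$ then consists of $k$ atoms in $B$.

Consider the nonzero functionals
$$\ell(u)=\sum_{z\in Z}\ \sum_{|\alpha|\le2}a_{z,\alpha}\,\partial^\alpha u(z),\qquad Z\subset B,\quad|Z|\le240k .$$
They form a semialgebraic family of dimension at most $13\cdot240k=3120k$.

For each such $\ell$, the rational function $\Phi_\ell(w)=\ell\big(V(|\cdot-w|)\big)$ is nonconstant. Indeed, at a point $z$ with a nonzero coefficient, its leading singularity comes from the highest-order part of $\ell$ at $z$ applied to $|x|^{-12}$. This is clearly nonzero for orders 0 and 1. For order 2, with symmetric coefficient matrix $M$, it equals
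$$12|x|^{-16}\big(14\,x^TMx-|x|^2\operatorname{tr}M\big).$$
This vanishes identically only if $14M=(\operatorname{tr}M)I$, which forces $M=0$.

Hence the zero set of $\nabla\Phi_\ell$ has dimension at most 2. The set of $y$ for which some $\ell$ has $\nabla\Phi_\ell(y_j)=0$ for every $j$ therefore has dimension at most $3120k+2m<3m$. So almost every $y\in\Omega$ has the property
$$\nabla\Phi_\ell(y_1)=\dots=\nabla\Phi_\ell(y_m)=0\quad\Longrightarrow\quad\ell=0 . \tag{5.1}$$

*Step 2: finitely many fillings.* The function $y\mapsto\min F_{C(y)}$ is locally Lipschitz on $\Omega$, so it is differentiable almost everywhere. Fix a point of differentiability at which Eq. 5.1 holds.

For each filling $X$, the smooth function $y'\mapsto F_{C(y')}(X)$ touches this minimum from above at $y$. All these functions thus have the same gradient at $y$. Moreover,
$$F_{C(y)}(X)=F_{C_0}(X)+\sum_j\Phi_{\mu_X}(y_j),\qquad\mu_X=\sum_{\pi\in\Gamma}\sum_{x\in X}\delta_{\pi x}.$$
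Applying Eq. 5.1 to $\mu_X-\mu_{X'}$ shows that all fillings have the same $\mu_X$. They are therefore subsets of one set $Z\subset B$ with $|Z|\le120k$. By Proposition 1 there are at least two of them.

*Step 3: two nondegenerate fillings.* We now give up the symmetry and move only the $m$ atoms $y_j$. Consider the map from their positions to the values, gradients and Hessians of $U$ at the points of $Z$. A functional annihilating the image of its differential is zero by Eq. 5.1. The map is thus a submersion and has a smooth local right inverse. Using this inverse, we can prescribe any small change $\zeta$ of these data, while $U$ changes by $O(|\zeta|)$ in $C^3$ norm near $B$.

The indicator vectors of the fillings are the vertices of a polytope in $\mathbb R^Z$. Choose an edge of this polytope and a vector $(b_z)$ such that $\sum_{z\in X}b_z$ is least exactly at its two ends, $X^+$ and $X^-$. At each $z\in Z$, raise the value of $U$ by $\epsilon b_z$, keep its gradient, and add $\epsilon I$ to its Hessian.

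On a neighbourhood of $z$ that is independent of small $\epsilon>0$, the change in $U$ is at least $\epsilon b_z+\epsilon|x-z|^2/4$. Each old filling is thus the unique minimizer in a fixed neighbourhood of itself, and its energy has risen by $\epsilon\sum_{z\in X}b_z$. New fillings are close to old ones, so they are exactly $X^\pm$. Their Hessians are $M^\pm+\epsilon I$, where the old Hessians $M^\pm$ are positive semidefinite. This gives (S1).

*Step 4: different centres of mass.* Choose $z\in X^+\setminus X^-$. In the configuration space $\mathbb R^{3k}$ of $X^+$, let $u$ have $(1,0,0)$ in the slot of $z$ and zero elsewhere. Let $v$ have $(1,0,0)$ in every slot. The rational function
$$\epsilon\mapsto v^T(M^++\epsilon I)^{-1}u$$
is asymptotic to $1/\epsilon$ at infinity. We may therefore choose the small $\epsilon$ of Step 3 so that it is nonzero.

Now add $a$ to the value of $U$ at $z$ and $(b,0,0)$ to its gradient there, keeping all other data on $Z$. For small $(a,b)$, the local minimizer $X^-$ and its energy are unchanged. The other local minimizer $X^+(a,b)$ varies smoothly, and at $(0,0)$
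$$\partial_aX^+=0,\qquad\partial_bX^+=-(M^++\epsilon I)^{-1}u .$$
Its energy has derivative 1 in $a$. By the implicit function theorem, a smooth choice $a=a(b)$ keeps the two energies equal, and (S1) persists.

Along this curve $v^TX^+$ has nonzero derivative. So for some small $b$ the two centres of mass differ, and a rotation gives (S2). The energy difference still has nonzero derivative in $a$, hence in some coordinate of some template atom. This gives (S3).

Finally, fix $\lambda$ and the numbers of atoms. By Lemma 2(i), conditions (S1)-(S3) define a semialgebraic set over $\mathbb Q$. It is nonempty, so it contains a point with algebraic coordinates. ∎

### Mathematical Proofs: The Reduction

**Proof of Proposition 3.** All constants here depend only on the switch. Let $\nu$ be half the difference of the counting measures of $X^+$ and $X^-$. It has total mass 0 and first moment $\xi=c(1,1,1)$.

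The energy of $X(s)$ is a multilinear polynomial of degree at most two in $s$. With $z=R(p-q)$, Taylor expansion shows that the coefficient of $s_ps_q$ is
$$\iint V(|z+x-x'|)\,d\nu(x)\,d\nu(x')=2(\xi\cdot\nabla)^2|z|^{-6}+O(|z|^{-9})=60c^2J(z)+O(|z|^{-9}).$$

Consider next the coefficient of $s_p$. Before the shifts, the switch at $p$ contributes $g(0)=0$. An atom at distance $r$ contributes $O(r^{-7})$, since $\nu$ has mass 0. Summing over the lattice gives $h_p=O(R^{-7})$, and so $\theta_p=O(R^{-7})$.

After the shifts, the switch at $p$ contributes $g(\theta_p)=-h_p+O(R^{-14})$. The other shifts change the coefficient by $O(R^{-14})$. Rounding changes the whole energy by $O(|S|R^{-9})$. If $e_0$ is the constant coefficient before rounding, then, uniformly in $s$,
$$f_T(X(s))=e_0+60c^2R^{-8}H_S(s)+O(|S|R^{-9}). \tag{5.2}$$
This proves the upper bound in Eq. 3.2. All the coefficients are explicit finite sums, and can be approximated in polynomial time because the switch is algebraic.

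For large $R$ the set $T$ is a template. Let $X$ be a filling of it. By Lemma 2(iii) and (iv), $X$ splits into groups $X_p$ with
$$F_C(X_p-Rp)\le\min F_C+O(R^{-3}).$$
By compactness and (S1), each group has $k$ atoms and equals $Rp+X^{s_p}+u_p$, for some sign $s_p$ and a uniformly small $u_p\in\mathbb R^{3k}$. In particular $|X|=N$, so $E(T,N)=f_T(X)$.

By (S1) there is $a_0>0$ with $f_C(X^{s_p}+u_p)\ge f_C(X^{s_p})+a_0|u_p|^2$. The rest of $f_T$ comes from the shifts, the rounding and the interactions between switches. Its gradient in each $u_p$ is $O(R^{-7})$. Therefore
$$f_T(X)\ge f_T(X(s))+\sum_p\big(a_0|u_p|^2-O(R^{-7})|u_p|\big)\ge f_T(X(s))-O(|S|R^{-14}).$$
Together with Eq. 5.2 this gives the lower bound. ∎

**Proof of Proposition 4.** The size bound follows from (A2).

Call the vertices, bends and deleted points *joints*. They cut the drawing into $O(n)$ straight segments, each a union of edges of the grid $2D\mathbb Z^3$. Two segments therefore either share a joint or have distance at least $2D$. Assign each vertex and bend to one of its segments. This partitions $S_1$ into *runs*, one for each segment.

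A *bond* is a pair of points of $S_1$ at distance 1. The bonds form one tree for each vertex of $G$. Put $\chi_p=(-1)^{p_1+p_2+p_3}$ and $\tau_p=\chi_ps_p$. A bond is *broken* if its ends have different $\tau$, that is, equal $s$. Let $b$ be the number of broken bonds.

Split $H_{S_1}=H_1+H_2+H_3$ as follows.

- $H_1$ contains the pairs in one run, or in two runs whose segments share a vertex or bend.
- $H_2$ contains the pairs in two runs whose segments share a deleted point.
- $H_3$ contains all other pairs.

*The term $H_1$.* Put $e_1=H_1(\chi)$. Each pair in $H_1$ is joined by a straight or L-shaped path of bonds. Its term differs from its value at $\chi$ only if this path contains a broken bond. Each broken bond raises its own term by 2.

Fix a bond. The straight paths of length at least 2 through it have total weight $|J|$ at most $\sum_{j\ge2}j^{-7}<0.01$. An L-shaped path through it turns at one of the two ends of its segment, into one of at most two other segments. In a coordinate plane $|J(z)|\le\frac{13}5|z|^{-8}$, so these paths have total weight at most
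$$4\cdot\frac{13}5\sum_{i,j\ge1}(i^2+j^2)^{-4}\le\frac{52}5\sum_{i,j\ge1}(2ij)^{-4}<0.77 .$$
Hence
$$H_1(s)\ge e_1+0.44\,b,\qquad\text{with equality when }b=0. \tag{5.3}$$

*The term $H_2$.* If the tree of a vertex $v$ has no broken bond, let $\tau_v$ be the constant value of $\tau$ on it. Otherwise put $\tau_v=1$. An edge $uv$ between two unbroken trees contributes $(\gamma+O(D^{-6}))\tau_u\tau_v$, where
$$\gamma=\sum_{i,j\ge1}\frac{(-1)^{i+j}}{(i+j)^8}=\frac1{2^8}-\frac2{3^8}+\frac3{4^8}-\dots\in(0.003,\,0.004).$$
Every edge contributes less than 0.005 in absolute value, and at most $3b$ edges touch a broken tree. Thus
$$\Big|H_2(s)-\gamma\sum_{uv\in G}\tau_u\tau_v\Big|\le0.03\,b+o(n). \tag{5.4}$$

*The term $H_3$.* Fix a run $I$ with points $p_0+je$, where $e$ is a coordinate vector. Let $a_j$ be its spins, extended by zero, and let $b_I$ count its broken bonds. Put
$$W(t)=\sum_qs_qJ(p_0+te-q),$$
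where $q$ ranges over the runs whose segments are disjoint from that of $I$. Then $2H_3=\sum_I\sum_ja_jW(j)$.

The function $J$ is homogeneous and analytic away from 0. Cauchy's estimates give an absolute constant $A$ such that, within distance $D$ of the run,
$$|W|\le AD^{-5},\qquad|W^{(l)}|\le A(Al/D)^l\quad(l\ge1).$$
Define $\mathsf dW(j)=\frac12\big(W(j)-W(j+1)\big)$. Summation by parts gives
$$\sum_ja_j(W-\mathsf dW)(j)=\sum_j\frac{a_j+a_{j-1}}2\,W(j).$$
The coefficients on the right vanish at unbroken bonds, and their absolute values sum to $b_I+1$.

For $l\le D$, apply this identity to $W,\mathsf dW,\dots,\mathsf d^{l-1}W$, each of which is bounded by $AD^{-5}$ at the points involved. Since $|\mathsf d^lW|\le\sup|W^{(l)}|$, we obtain
$$\Big|\sum_ja_jW(j)\Big|\le l(b_I+1)AD^{-5}+|I|\,A(Al/D)^l .$$
Take $l=\lceil\log_2n\rceil$ and $D_0\ge2A$. Summing over the $O(n)$ runs gives
$$|H_3(s)|=O\big((n+b)D^{-4}+|S_1|/n\big)=o(n+b). \tag{5.5}$$

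By Eqs. 5.3-5.5, for large $n$ every $s$ satisfies
$$H_{S_1}(s)\ge e_1+\gamma\sum_{uv\in G}\tau_u\tau_v-o(n).$$
Equality holds up to $o(n)$ when $b=0$, and every choice of the signs $\tau_v$ occurs with $b=0$. Finally, $\min_\tau\sum_{uv}\tau_u\tau_v=e(G)-2\operatorname{mc}(G)$. ∎

### Mathematical Proofs: The Theorems

**Proof of Theorem 1.** Apply Algorithm 1 to the graph from (A3). We may assume $n$ is large, since bounded cases can be solved directly.

The $Q$ copies of $S_1$ are at mutual distances at least $n$. Their interactions contribute $O(|S|n^{-5})$ to $H_S$. Also $|S|/R=o(Qn)$. Propositions 3 and 4 therefore give
$$E(T,N)=e_2-120c^2\gamma\,Qn^{-8}\big(\operatorname{mc}(G)+o(n)\big),$$
where $e_2$ can be approximated to inverse polynomial accuracy in polynomial time. So we can compute a rational $q$ such that satisfiable formulas give $E(T,N)\le q$, while unsatisfiable ones give
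$$E(T,N)\ge q+c'Qn^{-7},$$
with a constant $c'>0$. For $Q$ polynomial in $n$, the template has the stated size and coordinates.

For (a), take $Q=n^a$ with an integer $a\ge10/\eta$, where we may assume $\eta<1$. Then $N\le n^{a+2}$, so $N^{1-\eta}\le n^{a-8}<c'Qn^{-7}$.

For (b), take $Q=1$. Since $N\ge n$, accuracy $N^{-8}$ decides the formula. Also $N^{2/3}\le m(\log m)^{O(1)}$. If $\beta$ is large enough, the stated running time is $2^{o(m)}$, contrary to ETH. ∎

**Proof of Theorem 2.** (a) We use the shifting method of Hochbaum and Maass [19]. Fix a large integer $w$, and consider the $w$ arrays of cubes
$$jw(1,1,1)+w^2\mathbb Z^3+[0,w^2-w)^3,\qquad0\le j<w .$$
Each point lies outside at most three arrays. So some array contains all but $3N/w$ atoms of a minimizer.

Delete those atoms, and round the others to the grid $w^{-1}\mathbb Z^3$ within their cubes. Drop the interactions between mobile atoms in different cubes, and those between a cube and the template atoms farther than $w$ from it. By Lemma 2(ii) and the packing estimate, applied to $V$ and $V'$, the energy changes by $O(N/w)$.

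The resulting problem separates over cubes, each with a bounded number of patterns. Only $O_w(|T|)$ cubes interact with the template. The others are all alike, and $N$ of them suffice. For each array, dynamic programming on the number of atoms finds the best choice with at most $N$ atoms. Restoring the dropped terms and placing any missing atoms far away cannot raise the energy. The error is thus $O(N/w)$.

(b) We use Berman's pruning argument [20]. Suppose SAT reduces to this problem. Given a formula, assign its variables one at a time, keeping a list of restricted formulas of which one is satisfiable if and only if the original is.

After each branching, map every formula in the list to its pair $(N,q)$. Among the formulas with the same $N$, keep only one with the largest $q$. If a discarded formula is satisfiable, so is the one kept. Since $N$ is polynomially bounded, so is the length of the list. Once all variables are assigned, the list decides satisfiability. ∎
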